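# Perfect contrast gain control in integrate-and-fire neurons: exact solutions, obstructions and a universal limiting code

Claude

*Autonomous unpublished manuscript*

## Abstract

A neuron has perfect contrast gain control if the stimuli preceding its spikes, in units of the stimulus standard deviation, have the same distribution at every contrast. Famulare and Fairhall found this property in the leaky integrate-and-fire model at high contrast and asked which fixed dynamical models have it. We give necessary and sufficient conditions for white noise input.

We first treat leaky neurons with finite threshold, instantaneous voltage reset and any number of voltage-gated conductances. At high contrast, four properties are equivalent: convergence of the binned linear-nonlinear model for one positive filter, an asymptotically linear firing rate, a hyperpolarized current that is ohmic on average, and convergence of the whole spike-triggered ensemble. The limit depends on a single time constant and is a transformed Brownian meander. At finite contrast, unless the parameters satisfy one explicit relation, two contrasts can share a normalized nonlinearity only if they share a firing rate, even when the positive filter adapts.

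We then require invariance for all filters, up to a rescaling of time. Among one-dimensional integrate-and-fire models, including those whose voltage blows up, this holds on an interval of contrasts exactly for the perfect integrator and for scale-free power-law neurons such as the critical quadratic model. It fails at every pair of contrasts for smooth conductance-based models of any dimension with a linearly stable, globally attracting subthreshold rest state. Finally, a leaky neuron resting at threshold achieves gain control on finite time windows with an error doubly exponentially small in its mean interspike interval.

## Author Summary

Many neurons report a stimulus relative to the size of its typical fluctuations, and simple models with fixed parameters can do the same. We ask what this behavior requires of the dynamics. For a broad class of integrate-and-fire neurons under strong white noise, it requires only that the membrane behave like a resistor far below threshold. All such neurons then implement the same code, up to one time constant, and we compute it. Exact invariance at finite input strength is much more restrictive. We list the one-variable models in which the entire spike-triggered ensemble is invariant up to time scale, and none has a stable resting state. Very accurate invariance on finite time windows is nevertheless possible at low firing rates.

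## Introduction

Sensory neurons rescale their input-output relations to match the stimulus variance [2]. Individual spikes can then describe relative fluctuations while the mean rate reports the variance [3]. Nearly perfect rescaling occurs in single cortical neurons [4], and aspects of it occur in models with no adaptive parameter [5, 6].

Famulare and Fairhall [1] asked when a fixed dynamical model has perfect gain control. Using simulations and asymptotic arguments, they found it in the leaky integrate-and-fire (LIF) model at high contrast. They proposed a linear relation between rate and contrast as a design constraint, used it to tune an exponential integrate-and-fire (EIF) model, and argued that gain control also arises near a saddle-node bifurcation. Three questions remained. Is the rate constraint necessary or sufficient? What is the limiting code, and does it survive the addition of ion channels? Can gain control be exact at finite contrast?

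The closest earlier theory gives sufficient mechanisms or concerns a different invariance. Hong, Lundstrom and Fairhall [7] related shifts of the input to spike-triggered moments and derived rescaling from a static power-law nonlinearity. The scaling symmetry of the critical quadratic neuron is well known [8]. Shoval, Alon and Sontag [9] characterized systems whose response to *each* input is scale invariant, and Brette [10] built spiking models with that property. Gain control constrains only stationary statistics and allows the rate to change. A converse must therefore recover dynamical information from those statistics.

We do this in two ways. Exponentially weighting the spike-triggered distribution of one filtered stimulus reveals the response to a strong copy of the filter. Conditioning on the entire input reveals the noise-free response to chosen probes. The first method gives our results about a single filter, and the second gives the classification.

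## Results

The input is $I=\sigma\dot W$, where $W$ is a two-sided standard Brownian motion and $\sigma>0$ is the contrast. The capacitance is one, and any mean current is absorbed into the dynamics. The neuron is observed in a stationary regime with spike times $t_i$ and mean rate $\bar R_\sigma$. If there are several stationary regimes, any may be chosen. Proofs are in Section: *Models and Methods*.

### Two meanings of perfect gain control

The **spike-triggered ensemble** $Q_\sigma$ is the law, at a typical spike, of the normalized input history
$$B(u)=W(t_i)-W(t_i-u),\qquad u\ge0 .$$

A **filter** is a $C^1$ function $h$ on $[0,\infty)$ with $\int h^2=1$ and $\int(1+u)|h'(u)|\,du<\infty$. It is **integrating** if $h(u)>0$ for all $u>0$. The filtered stimulus in units of the contrast is
$$z(t)=\int_{-\infty}^t h(t-s)\,dW_s .$$

A **bin** is a $C^1$ probability density $\varphi$ on $\mathbb R$ supported in some interval $[0,\Delta]$, which may be arbitrarily short. Let $P_\sigma$ be the law of $z(t_i+d)$, where the delay $d$ is drawn independently from $\varphi$. The linear-nonlinear (LN) model at this resolution is
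$$R_\sigma[z]=\bar R_\sigma\,T_\sigma(z),$$
where $T_\sigma$ is the density of $P_\sigma$ relative to the standard Gaussian.

We distinguish two properties.

- **One-filter gain control** means that $P_\sigma$, or equivalently $T_\sigma$, does not depend on $\sigma$. This is the definition of [1], with a smooth time bin.
- **Full gain control** between $\sigma$ and $\sigma'$ means that for some time factor $\ell>0$, the map $B\mapsto\sqrt\ell\,B(\cdot/\ell)$ carries $Q_\sigma$ to $Q_{\sigma'}$. Every LN model is then invariant once its filter and bin are stretched by $\ell$.

For an exponential filter of rate $k$, the variable $z(t_i+d)$ is $e^{-kd}z(t_i)$ plus an independent centered Gaussian of variance $1-e^{-2kd}$. Invariance without binning therefore implies invariance with bins scaled by $1/k$. Our one-filter results thus also cover unbinned exponential filters.

### Gain control at high contrast

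By a **conductance-based integrate-and-fire neuron** we mean
$$dV=F(V,w)\,dt+\sigma\,dW,\qquad \dot w_i=\gamma_i(V)\big(\mu_i(V)-w_i\big),$$
$$F(v,w)=f(v)-\sum_j g_j(w)(v-E_j),\tag{1}$$
with finitely many conductances and gating variables $w\in[0,1]^n$, $n\ge0$. When $V$ reaches $v_s$, a spike is fired and $V$ is reset to $v_r=v_s-\rho$, where $0<\rho<\infty$. The reset leaves $w$ unchanged. We assume:

- All the functions are locally Lipschitz, $g_j\ge0$, and $\gamma_i\ge\gamma_0>0$.
- Each $\mu_i$ takes values in $[0,1]$ and has a limit $w_i^-$ at $-\infty$.
- For all sufficiently negative $v$, the ratio $f(v)/|v|$ lies between two positive constants.

This class contains the LIF and EIF models of [1], with spikes timed at the reset. Define the integrated hyperpolarized current
$$U(y)=\int_0^yF(v_s-y',w^-)\,dy' .$$

**Theorem 1.** *For a conductance-based integrate-and-fire neuron, the following are equivalent.*

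*(a) As $\sigma\to\infty$, $P_\sigma$ converges weakly to a probability law, for some fixed bin $\varphi$ and some integrating filters $h_\sigma$ such that $\int\varphi h_\sigma$ has a positive limit. One fixed integrating filter is a special case.*

*(b) $\bar R_\sigma/\sigma$ converges as $\sigma\to\infty$.*

*(c) $U(y)/y^2$ converges as $y\to\infty$.*

*(d) $Q_\sigma$ converges weakly as $\sigma\to\infty$, for the topology of locally uniform convergence.*

*In that case the limit in (c) is $1/(2\tau)$ for some $0<\tau<\infty$, and*
$$\bar R_\sigma\sim\frac{\sigma}{\rho\sqrt{\pi\tau}} .$$
*Under the limiting ensemble, the process $m$ defined by*
$$m\big(1-e^{-2u/\tau}\big)=\sqrt{2/\tau}\int_0^ue^{-s/\tau}\,dB(s)\tag{2}$$
*is a Brownian meander, that is, a Brownian motion on $[0,1]$ conditioned to stay positive. For every fixed filter, with or without a bin, the spike-triggered law of $z$ converges to its law under this ensemble.*

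The rate constraint of [1] is thus necessary and sufficient at high contrast, and gain control for one integrating filter implies it for all filters.

Condition (c) holds whenever $f(v)\sim-g_Lv$ at $-\infty$, and then
$$1/\tau=g_L+\sum_jg_j(w^-).$$
The channel kinetics, the spike-generating current and the reset leave no other trace in the limiting ensemble. Condition (c) fails, for example, for $f(v)=-v\big(2+\sin\log(1+|v|)\big)$.

### The limiting code in closed form

For the membrane filter $h(u)=\sqrt{2/\tau}\,e^{-u/\tau}$, without binning, Eq. (2) gives an exactly rectified linear model:
$$T(z)=\sqrt{2\pi}\,\max(z,0).\tag{3}$$
The spike-triggered average of the limiting ensemble, in units of $\sigma$, is
$$\frac{d}{du}\,\mathbb E\,B(u)=\frac{2}{\sqrt{\pi\tau}}\;\frac{e^{-2u/\tau}}{\sqrt{1-e^{-2u/\tau}}}.\tag{4}$$
This has the square-root singularity found by Paninski [11] and replaces the semi-empirical high-contrast formula of [1]. Its decay rate is $2/\tau$, where stochastic linearization gave approximately $2.75/\tau$ [1]. For the LIF model, the same mean is implicit in the known linear response function [12].

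### One-filter gain control at finite contrast

Write $\langle\psi\rangle=\rho^{-1}\int_{v_r}^{v_s}\psi(v)\,dv$, and set
$$\bar w_i=\frac{\langle\gamma_i\mu_i\rangle}{\langle\gamma_i\rangle},\qquad \bar F=\langle F(\cdot,\bar w)\rangle .$$
The number $\bar F$ is the mean intrinsic current during very rapid firing. It does not depend on the contrast. For the LIF model it vanishes only when rest is midway between reset and threshold.

**Theorem 2.** *Consider a conductance-based integrate-and-fire neuron.*

*(i) Suppose $\bar F\ne0$. If $P_{\sigma_1}=P_{\sigma_2}$ for integrating filters $h_1,h_2$ and bins $\varphi_1,\varphi_2$, then*
$$\bar R_{\sigma_1}=\bar R_{\sigma_2}\qquad\text{and}\qquad\sigma_1\int\varphi_1h_1=\sigma_2\int\varphi_2h_2 .$$
*In particular, with a fixed integrating filter and bin, no two contrasts have the same $T_\sigma$.*

*(ii) Suppose there are no gating variables. With a fixed integrating filter and bin, $P_\sigma$ is not constant on any open interval, whatever the value of $\bar F$. If $\bar F\ne0$, this remains true when the integrating filter and bin vary arbitrarily with $\sigma$.*

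When $\bar F\neq0$, the proof recovers the mean rate from the shape of the normalized nonlinearity. Such a neuron cannot report the contrast in its rate while keeping that shape exactly fixed.

### The one-dimensional neurons with full gain control

We now consider $dV=f(V)\,dt+\sigma\,dW$ with $-\infty\le v_r<v_s\le\infty$, and drop the assumption of a leak. The drift is locally Lipschitz on $(-\infty,v_s]\cap\mathbb R$. If $v_s=\infty$, we assume that $f$ is positive and monotone near $+\infty$, with $1/f$ integrable there. If $v_r=-\infty$, we assume the same near $-\infty$.

**Theorem 3.** *Suppose the mean interspike interval is finite on an open interval of contrasts. Full gain control holds between all contrasts in that interval if and only if one of the following holds.*

*(i) The neuron is a perfect integrator: $v_r$ and $v_s$ are finite and $f$ is a positive constant.*

*(ii) For some $v_0$, $\alpha>1$ and $c_\pm>0$,*
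$$f(v)=c_\pm|v-v_0|^\alpha\quad\text{for }\pm(v-v_0)\ge0,$$
*and $(v_r,v_s)$ is $(-\infty,\infty)$, $(v_0,\infty)$ or $(-\infty,v_0)$.*

*In both cases full gain control holds at all contrasts, and the time factor is unique. In case (i) the time scale is proportional to $\sigma^2$ and the rate is constant. In case (ii),*
$$\bar R_\sigma\propto\sigma^{2(\alpha-1)/(\alpha+1)},$$
*and the time scale is proportional to $1/\bar R_\sigma$.*

No LIF or EIF model is on this list, and every model on it changes its time scale with contrast. The quadratic neuron at its bifurcation is on the list, in agreement with the bifurcation mechanism suggested in [1]. Its rate grows as $\sigma^{2/3}$, so the linear rate constraint does not extend to codes whose time scale adapts.

### Excitable neurons of any dimension

Consider a model without a reset,
$$\dot x=G(x)+Ie_1,\qquad x=(V,w)\in\mathbb R\times D,$$
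where $G$ is $C^1$ and the compact set $D$ is invariant under the equations for $w$. Assume that solutions exist for all time for every continuous integrated input. Hodgkin–Huxley type models have this form. A spike is registered when $V$ reaches $v_s$, provided that $V$ has been at or below a level $v_r<v_s$ since the previous spike.

**Theorem 4.** *Suppose that, without input, the model has a linearly stable equilibrium with voltage below $v_r$ that attracts every state. Then full gain control fails between any two distinct contrasts, for every time factor. It is enough that the equilibrium attract almost every state under each of the two stationary laws.*

### Accurate gain control at low firing rates

The limit in Theorem 1 requires high rates, a difficulty already noted in [1]. A different regime avoids it.

**Proposition 5.** *Take the LIF model with rest at threshold, $f(v)=(v_s-v)/\tau$. Let $\sigma,\sigma'\le\sigma_*\le\rho/\sqrt\tau$. On any window of lags $[0,S]$, the total variation distance between $Q_\sigma$ and $Q_{\sigma'}$ is at most*
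$$\operatorname{erfc}\!\left(\frac{\rho}{\sigma_*\sqrt{\tau(e^{2S/\tau}-1)}}\right)\le\exp\!\left[-c\,\exp\!\left(\frac{2}{\tau\bar R_{\sigma_*}}-\frac{2S}{\tau}\right)\right],$$
*where $c>0$ is an absolute constant.*

No rescaling of time is needed, and the bound is uniform over all lower contrasts. In this regime the rate depends only logarithmically on the contrast.

## Discussion

The high-contrast phenomenon of [1] extends to every neuron of the form (1) with an ohmic hyperpolarized current. Within that class the rate-contrast curve is a complete test for it. The limiting code reveals only the total hyperpolarized conductance, so observing it says little about the underlying channels.

Exact invariance is restrictive. Full gain control excludes the excitable models of Theorem 4, and in one dimension it forces a constant or power-law drift. These results do not conflict with the approximate gain control seen in simulations and in cortex [1, 4]. Theorem 2 uses the tail of the nonlinearity, and Proposition 5 shows that a neuron absent from the exact list can come very close to invariance.

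Several cases remain open. Theorems 1 and 2 do not cover refractory periods or spike-triggered jumps in other variables, and their one-filter hypotheses require positive filters. Theorem 2 treats $\bar F=0$ only for a fixed filter in one dimension. Theorems 3 and 4 concern the entire ensemble and do not exclude an accidental invariance for a single filter. All the results assume white noise.

## Models and Methods

Constants $c,C>0$ may change from line to line. We use Itô's formula, Girsanov's theorem and Skorokhod's reflection lemma in their standard forms [13].

### Stationary regimes and reverse correlation

A stationary regime is a solution on the whole time axis in which the state and the increments of $W$ are jointly stationary. The increments after any time are independent of everything up to that time.

Let $N$ count spikes and put $B^t(u)=W(t)-W(t-u)$. The ensemble is defined by
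$$\bar R_\sigma\int\Psi\,dQ_\sigma=\mathbb E\int_{(0,1]}\Psi(B^t)\,dN_t .$$
Successive spike times are stopping times, so the input after a typical spike is an independent Brownian motion. Campbell's formula [14] states that, for a nonnegative input functional $\Psi$ and a nonnegative weight $k$,
$$\mathbb E\Big[\Psi\int k\,dN\Big]=\bar R_\sigma\int k(t)\,\mathbb E[\Psi\mid\text{spike at }t]\,dt .\tag{5}$$
The conditional expectation on the right depends only on $Q_\sigma$.

A one-dimensional neuron has independent, identically distributed interspike cycles. Put $\beta=2/\sigma^2$. The stationary density is $\bar R_\sigma\,p$, where [1, 15]
$$p(v)=\beta\int_{\max(v,v_r)}^{v_s}\exp\Big(-\beta\int_v^{v'}f\Big)dv',\qquad p'=\beta\big(fp-\mathbf 1_{v>v_r}\big).\tag{6}$$
In particular $p>0$ below $v_s$, and $1/\bar R_\sigma=\int p$.

### Bounds for conductance-based integrate-and-fire neurons

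The assumptions on Eq. (1) give, for all $y\ge0$ and all $w$,
$$cy-C\le F(v_s-y,w)\le C(1+y).\tag{7}$$
Set $X=(v_s-V)/\sigma$ and $\varepsilon=\rho/\sigma$. Then $X\ge0$ and
$$dX=-\sigma^{-1}F\,dt-dW+\varepsilon\,dN .\tag{8}$$

With $c$ as in Eq. (7), define the stationary reflected Ornstein–Uhlenbeck process
$$Y^{(c)}_t=\sup_{s\le t}\Big(-\int_s^te^{-c(t-u)}dW_u\Big).$$
Its supremum over a bounded interval has all moments. If there is no spike in $(s,t]$, then Eqs. (7) and (8) give
$$X_t\le e^{-c(t-s)}X_s+Y^{(c)}_t+C/\sigma .$$
Take $s$ to be the last spike, so that $X_s=\varepsilon$. If there is none, let $s\to-\infty$ and use stationarity. In either case,
$$0\le X_t\le Y^{(c)}_t+C/\sigma .\tag{9}$$
By Eqs. (7)–(9), each moment of $X$, $F/\sigma$ and $\varepsilon N(0,1]$ is bounded uniformly in $\sigma\ge1$.

### The response to a strong copy of the filter

For an integrating filter and a bin, put
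$$\bar h=\int\varphi h>0,\qquad M_\sigma(\lambda)=\int e^{\lambda z-\lambda^2/2}\,dP_\sigma(z).$$
The next lemma is a rigorous counterpart of the linear asymptote obtained from an ansatz in [1].

**Lemma 6.** *For $\sigma\ge1$ and $\lambda\ge0$,*
$$\big|\varepsilon\bar R_\sigma M_\sigma(\lambda)-\lambda\bar h\big|\le C,\tag{10}$$
*where $C$ depends only on the neuron and the bin. For each fixed $\sigma>0$, as $\lambda\to\infty$,*
$$\rho\bar R_\sigma M_\sigma(\lambda)=\sigma\lambda\bar h+\bar F+o(1).\tag{11}$$

*Proof.* Let $\mathbb P^\lambda$ have density $e^{\lambda z(0)-\lambda^2/2}$. Under it, $d\tilde W=dW-\lambda h(-t)\,dt$ defines a Brownian motion for $t\le0$. By Eq. (5),
$$\bar R_\sigma M_\sigma(\lambda)=\mathbb E^\lambda\int\varphi(-t)\,dN_t .$$
Integrating Eq. (8) against $\varphi(-t)$ gives
$$\varepsilon\,\mathbb E^\lambda\!\int\varphi(-t)\,dN_t=\lambda\bar h+\mathbb E^\lambda\!\int\Big(\varphi(-t)\frac{F(V_t,w_t)}{\sigma}+\varphi'(-t)X_t\Big)dt .\tag{12}$$
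Since $h\ge0$, the process $Y^{(c)}$ is at most the same functional of $\tilde W$. By Eq. (9), the last integrand is bounded in $L^2(\mathbb P^\lambda)$, uniformly in $\lambda\geq0$, in $h$, and in $\sigma$ bounded away from zero. This proves Eq. (10). Taking $\lambda$ large also shows that $\bar R_\sigma>0$.

Now fix $\sigma$ and $S>\Delta$. For a fixed path $\tilde W$, the quantity $Y^{(c)}_t$ is continuous in $t$. It decreases to zero as $\lambda\to\infty$, because $h>0$ on $(0,\infty)$. By Dini's theorem the convergence is uniform on $[-S,0]$. Hence, with probability tending to one, $V$ stays in a fixed compact interval during $[-S,0]$.

We claim that for every continuous $\psi$,
$$\sup_{-S\le t\le0}\Big|\int_{-S}^t\big(\psi(V_u)-\langle\psi\rangle\big)du\Big|\longrightarrow0\quad\text{in probability}.\tag{13}$$
By uniform approximation we may take $\psi\in C^1$. Let $\Psi'=\psi-\langle\psi\rangle$. Then $\Psi(v_s)=\Psi(v_r)$, so resets do not change $\Psi(V)$. Itô's formula gives
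$$\sigma\lambda\int_{-S}^t\Psi'(V_u)h(-u)\,du=\Psi(V_t)-\Psi(V_{-S})-\int_{-S}^t\Psi'(V_u)(F\,du+\sigma\,d\tilde W_u)-\frac{\sigma^2}{2}\int_{-S}^t\psi'(V_u)\,du .$$
The supremum over $t$ of the absolute value of the right side is bounded in probability as $\lambda\to\infty$. Divide by $\lambda$ and integrate by parts against $1/h(-u)$ on $[-S,-\delta]$. The remaining interval contributes $O(\delta)$, which proves Eq. (13).

The gating equations have the solution
$$w_i(t)=e^{-\int_{-S}^t\gamma_i(V)}w_i(-S)+\int_{-S}^te^{-\int_s^t\gamma_i(V)}(\gamma_i\mu_i)(V_s)\,ds .$$
Applying Eq. (13) to $\gamma_i$ and $\gamma_i\mu_i$ gives, uniformly in $t$ and in probability,
$$w_i(t)=\bar w_i+e^{-\langle\gamma_i\rangle(t+S)}\big(w_i(-S)-\bar w_i\big)+o(1).$$
Since $S$ is arbitrary, $w\to\bar w$ uniformly on $[-\Delta,0]$ in probability.

By Eq. (13) again, the last integral in Eq. (12) converges in probability to $\bar F/\sigma+(\varepsilon/2)\int\varphi'=\bar F/\sigma$. The $L^2$ bound gives convergence of its mean, proving Eq. (11). ∎

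### The mean rate at high contrast

Put $U_\sigma(x)=U(\sigma x)/\sigma^2$ and
$$Z_\sigma=\int_0^\infty e^{-2U_\sigma(x)}dx,\qquad e_t=U_\sigma'(X_t)-\sigma^{-1}F(V_t,w_t).$$
By Eq. (7), $Z_\sigma$ lies between two positive constants for $\sigma\ge1$.

**Lemma 7.** *As $\sigma\to\infty$, we have $\mathbb E|e_0|\to0$ and $2Z_\sigma\,\varepsilon\bar R_\sigma\to1$.*

*Proof.* Let $\psi\in C^2$ have bounded first derivative and a second derivative of at most linear growth. Itô's formula and stationarity give
$$\mathbb E\big[\tfrac12\psi''(X)-\sigma^{-1}F\psi'(X)\big]+\bar R_\sigma\big(\psi(\varepsilon)-\psi(0)\big)=0 .\tag{14}$$
Choose $\psi$ with $\psi''\ge\mathbf 1_{[0,\delta]}$ and $0\le\psi'\le2\delta$. This gives $\mathbb P(X\le\delta)\le C\delta$. Consequently $\mathbb P(V\ge v_s-K)\to0$ for each fixed $K$.

Given $\eta>0$, choose $K$ so that $|\mu_i-w_i^-|\le\eta$ below $v_s-K$. The function $q=(|w_i-w_i^-|-\eta)_+$ satisfies
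$$\dot q\le-\gamma_0q+C_K\mathbf 1_{V\ge v_s-K}.$$
Therefore $\mathbb Eq\le C_K\gamma_0^{-1}\mathbb P(V\ge v_s-K)\to0$, and $w\to w^-$ in probability. Since
$$|e|\le C(X+1)\max_j|g_j(w)-g_j(w^-)|,$$
the first assertion follows from the moment bounds.

For the second, choose
$$\psi'(x)=\int_x^\infty e^{-2(U_\sigma(y)-U_\sigma(x))}dy .$$
By Eq. (7) this is bounded uniformly in $x\ge0$ and $\sigma\ge1$. It satisfies $\psi'(0)=Z_\sigma$ and $\tfrac12\psi''-U_\sigma'\psi'=-\tfrac12$. Eq. (14) becomes
$$\varepsilon\bar R_\sigma\big(Z_\sigma+O(\varepsilon)\big)=\tfrac12-\mathbb E[e_0\psi'(X_0)]\longrightarrow\tfrac12 .\qquad∎$$

### Proof of Theorem 1

By Lemma 7, $\varepsilon\bar R_\sigma$ lies between two positive constants for large $\sigma$.

**(a) implies (b).** By Eq. (10), $M_\sigma(2\lambda)$ is bounded for large $\sigma$ at each $\lambda\ge0$. Hence $e^{\lambda z}$ is uniformly integrable, and $M_\sigma(\lambda)$ has a limit $M(\lambda)$. Let $\bar h_\infty=\lim\int\varphi h_\sigma$. Every limit point $r$ of $\varepsilon\bar R_\sigma$ satisfies
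$$|rM(\lambda)-\lambda\bar h_\infty|\le C\qquad\text{for all }\lambda\ge0 .$$
Thus $r=\lim_{\lambda\to\infty}\lambda\bar h_\infty/M(\lambda)$, and the limit point is unique.

**(b) is equivalent to (c).** By Lemma 7, (b) says that $\sqrt\beta\int_0^\infty e^{-\beta U(y)}dy$ has a positive limit as $\beta\downarrow0$. Karamata's theorem [16, Theorem 1.7.1] states that a measure on a half-line has Laplace transform asymptotic to $C\,\Gamma(3/2)\beta^{-1/2}$ if and only if its distribution function is asymptotic to $C\sqrt E$.

Here the distribution function is $|\{y:U(y)\le E\}|$. For large $E$ it equals $U^{-1}(E)$, because $U$ is eventually strictly increasing and tends to infinity. This proves the equivalence. By Eq. (7) the limit in (c) is positive and finite. If it is $1/(2\tau)$, then $Z_\sigma\to\sqrt{\pi\tau}/2$, which gives the stated rate.

**(c) implies (d).** Write $\delta_\sigma(x)=U_\sigma(x)-x^2/(2\tau)$. Condition (c) gives $|\delta_\sigma(x)|\le\eta_\sigma(1+x^2)$ with $\eta_\sigma\to0$.

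The derivative $\delta_\sigma'$ need not be small, so we control its time integral with Itô's formula, in the manner of Zvonkin [17]. Let $\chi(x)=\int_0^x\delta_\sigma$. For fixed $S$,
$$\frac12\int_{-S}^t\delta_\sigma'(X)\,ds=\chi(X_t)-\chi(X_{-S})+\int_{-S}^t\delta_\sigma(X)\big(\sigma^{-1}F\,ds+dW\big)-\chi(\varepsilon)N(-S,t].$$
By Eq. (9) and the moment bounds, each term on the right tends to zero in probability, uniformly on $[-S,1]$. With Lemma 7, this shows that
$$dX=-\tau^{-1}X\,dt-dW+d\mathcal E+\varepsilon\,dN,$$
where $\mathcal E_t=\int_{-S}^t(e-\delta_\sigma'(X))\,ds$ tends to zero in the same sense.

Write $e^{t/\tau}X_t=\Xi_t+H_t$, where
$$\Xi_t=e^{-S/\tau}X_{-S}+\int_{-S}^te^{s/\tau}(d\mathcal E-dW),\qquad H_t=\varepsilon\int_{(-S,t]}e^{s/\tau}dN_s .$$
The process $H$ is increasing, $\Xi+H\ge0$, and $H_{s-}=-\Xi_s$ at every spike. Hence
$$0\le H_t-\sup_{-S\le s\le t}(-\Xi_s)_+\le\varepsilon e^{t/\tau}.\tag{15}$$

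Let $Y=Y^{(1/\tau)}$, so that $dY=-\tau^{-1}Y\,dt-dW+dL$, with $L$ increasing only when $Y=0$. By Skorokhod's lemma, $\int_{-S}^te^{s/\tau}dL_s$ equals the supremum in Eq. (15) with $X_{-S}$ replaced by $Y_{-S}$ and $\mathcal E$ by zero. It therefore differs from $H_t$ by at most
$$e^{-S/\tau}|X_{-S}-Y_{-S}|+o(1)$$
on $[-S,1]$. Let $\sigma\to\infty$ and then $S\to\infty$. After an integration by parts,
$$\sup_{0\le t\le1}\big|\varepsilon N(0,t]-(L_t-L_0)\big|\longrightarrow0\quad\text{in probability}.$$

For bounded continuous $\Psi$, the process $\Psi(B^t)$ is continuous in $t$ and its law does not depend on $\sigma$. The moment bounds now give
$$\int\Psi\,dQ_\sigma\longrightarrow\frac{\mathbb E\int_0^1\Psi(B^t)\,dL_t}{\mathbb E(L_1-L_0)},\tag{16}$$
which proves (d).

**Identification of the limit.** Itô's formula, applied to a primitive of $(1-y/\delta)_+$, shows that
$$\frac1{2\delta}\int_0^t\mathbf 1_{Y_s<\delta}\,ds\longrightarrow L_t-L_0$$
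in $L^2$, uniformly on $[0,1]$. By stationarity, the right side of Eq. (16) is $\lim_{\delta\downarrow0}\mathbb E[\Psi(B^0)\mid Y_0<\delta]$.

Without conditioning, the process $m$ in Eq. (2) is a standard Brownian motion, and $Y_0=-\sqrt{\tau/2}\,\min_{[0,1]}m$. Brownian motion on $[0,1]$ conditioned to stay above $-\delta$ converges weakly to the meander as $\delta\downarrow0$ [18]. The map from $m$ to $B$ is continuous, by integration by parts. This identifies the limit.

**(d) implies (a).** The definition of $Q_\sigma$, the Cauchy–Schwarz inequality and the bounds on $\varepsilon N$ give
$$\int|B(u)|\,dQ_\sigma\le C(1+u)$$
for large $\sigma$. In the formula $z(t_i)=-\int_0^\infty h'(u)B(u)\,du$, large lags therefore contribute uniformly little. Each truncated integral is a continuous functional of $B$, so the law of $z(t_i)$ converges for every filter. A bin only shifts the filter and adds independent future input, and the same argument applies. ∎

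### Derivation of the closed forms

For the membrane filter, $z=m(1)$. The meander's endpoint has density $ze^{-z^2/2}$ on $z>0$ [18]. Dividing by the Gaussian density gives Eq. (3).

For $0<t<1$, let $q(t,x)=\operatorname{erf}\big(x/\sqrt{2(1-t)}\big)$. The meander has density $t^{-3/2}xe^{-x^2/2t}q(t,x)$ at time $t$, and its transitions are those of killed Brownian motion transformed by $q$ [18]. Its drift is thus $\partial_x\log q$, and
$$\frac{d}{dt}\mathbb E\,m(t)=\int_0^\infty t^{-3/2}xe^{-x^2/2t}\,\partial_xq\,dx=\sqrt{\frac{2(1-t)}{\pi t}} .$$
Taking means in Eq. (2) and differentiating gives Eq. (4).

### Proof of Theorem 2

By Eq. (11), the law $P_\sigma$ determines the slope $\sigma\bar h/(\rho\bar R_\sigma)$ and the intercept $\bar F/(\rho\bar R_\sigma)$ of the asymptote of $M_\sigma$. This proves (i).

Without gating variables, Eq. (6) gives
$$\frac1{\bar R_\sigma}=\beta\int_0^\rho\int_x^\infty e^{-\beta(U(y)-U(x))}\,dy\,dx .\tag{17}$$
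This is real analytic in $\sigma>0$.

Suppose $\bar F\ne0$. Constancy of $P_\sigma$ on an interval makes the rate constant there, and hence at all contrasts. This contradicts Lemma 7.

Suppose $\bar F=0$, with a fixed filter and bin. Equality of the slopes makes $\bar R_\sigma/\sigma$ constant on the interval, and hence at all contrasts. But $U(\rho)=\rho\bar F=U(0)$, so the pairs $0<x<y<\rho$ with $U(y)\le U(x)$ have positive area. Eq. (17) then gives $\bar R_\sigma\le C\sigma^2$, a contradiction as $\sigma\to0$. ∎

### Dynamics conditioned on the entire input

Let $\pi$ be the stationary law of the state. Fix a time window $[0,S]$ and a counting interval inside it. Let $n(x,u)$ be the number of spikes in the counting interval, given initial state $x$ and integrated input $u$. Define
$$K(\xi)=\frac1{\bar R_\sigma}\int n(x,\sigma\xi)\,\pi(dx).$$

**Lemma 8.** *If two stationary neurons have the same spike-triggered ensemble, their functionals $K$ agree on a uniformly dense set of continuous paths starting at zero.*

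*Proof.* The initial state is independent of the future input. Hence $K(\xi)$ is the conditional mean count given the input $\xi$, divided by the rate. By Eq. (5), the ensemble determines it for Wiener-almost every $\xi$. Wiener measure has full support. ∎

As in the support theorem of Stroock and Varadhan [19], we pass from this dense set to chosen inputs by continuity of the trajectories. Passing to the limit under $\pi$ requires a bound on the counts.

In each model of Theorems 3 and 4, the voltage must cross a fixed compact interval $J$ between successive spikes. On $J$ its drift is bounded by some $C_J$. Suppose that, on a counting interval of length $t$, the integrated input is within $|J|/4$ of a path of total variation $\Lambda$. The drift and that path must supply at least $|J|/2$ to each crossing. Therefore, for every initial state,
$$n\le1+2(\Lambda+C_Jt)/|J| .\tag{18}$$

**Lemma 9.** *Suppose two one-dimensional neurons have the same ensemble at the same contrast. Suppose their thresholds are both finite or both infinite, and likewise their resets. After a voltage translation, they have the same drift and threshold. If the resets then differ, the threshold is finite and $f(v_*)=f(v_s)$, where $v_*$ is the higher reset.*

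*Proof.* We probe with instantaneous voltage kicks. Each kick is realized by a linear ramp of duration $\eta$ in the integrated input. We then choose a path from the set in Lemma 8 whose integrated input is within $\eta$ of this one, and let $\eta\to0$.

The drift is locally bounded, so its contribution during a kick vanishes. Between kicks, bounded trajectories converge to those of $\dot v=f(v)$. The counts below therefore converge, except at the finitely many initial voltages where the limiting count jumps. By Eq. (18) and dominated convergence, both neurons give the same limit of $K$.

*Finite threshold.* Align the thresholds, put $y=v_s-v$ and $b(y)=f(v_s-y)$, and let $\Phi_t$ be the flow of $\dot y=-b(y)$. Kick down by $d>0$, wait a time $t$, and kick up by $a$. Take $t$ small enough that neither flow carries $d$ to threshold.

From initial depth $y$, a spike occurs if $\Phi_t(y+d)<a$, and none occurs if $\Phi_t(y+d)>a$. The stationary density is positive at every $y>0$. Hence the limit of $K$ is positive exactly when $a>\Phi_t(d)$. The two flows agree for small $t$, and differentiation shows that the drifts agree.

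Suppose next that the reset gaps are finite, with $\rho_1<\rho_2$. A single upward kick of size $a$ produces $\#\{k\ge0:y+k\rho_j<a\}$ spikes in neuron $j$. Write $p_j(y)$ for the function in Eq. (6) in the depth coordinate, extended by zero to $y<0$. Differentiating the limit of $K$ in $a$ gives
$$\sum_{k\ge0}p_1(a-k\rho_1)=\sum_{k\ge0}p_2(a-k\rho_2).$$
For $a$ slightly above $\rho_1$, this reads $p_2(a)=p_1(a)+p_1(a-\rho_1)$. Differentiate again, using $p_j'=\beta(\mathbf 1_{y<\rho_j}-bp_j)$, to obtain
$$\big(b(a)-b(a-\rho_1)\big)\,p_1(a-\rho_1)=0 .$$
Since $p_1>0$ on $(0,\infty)$, letting $a\downarrow\rho_1$ gives $b(\rho_1)=b(0)$.

*Infinite threshold.* Kick by $a\in\mathbb R$ and wait a small time $t$. Let $v_t$ be the voltage from which the unforced solution blows up at time $t$.

If $v+a<v_t$, the limiting trajectory is bounded and there is no spike. If $v+a>v_t$, the approximating trajectories follow it up to an arbitrarily high level $v_1$. By monotonicity of $f$, they then blow up within the further time $\int_{v_1-1}^\infty dv/f$, which tends to zero as $v_1\to\infty$. For small $t$ there is no time to cross $J$ again. The limit of $K$ is therefore
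$$\pi(V>v_t-a)/\bar R_\sigma .$$
Letting $a\to\infty$ shows that the two rates agree. Varying $a$ then shows that the stationary densities agree after translation. By Eq. (6), $p'$ jumps exactly at a finite reset, so the resets agree. The same equation then determines $f$. ∎

### Proof of Theorem 3

Given $\sigma$, $\sigma'$ and $\ell$, put $a=\sqrt\ell\,\sigma'/\sigma$, and let $A$ be an affine map of slope $a$. If $V$ is the neuron at contrast $\sigma$, then $AV(t/\ell)$ is a neuron at contrast $\sigma'$, driven by $\sqrt\ell\,W(t/\ell)$. Its drift, reset and threshold are
$$\frac a\ell\,f\circ A^{-1},\qquad Av_r,\qquad Av_s .\tag{19}$$
Full gain control says that this neuron and the original have the same ensemble at contrast $\sigma'$.

**Necessity.** By Lemma 9, we can choose the translation in $A$ so that
$$f\circ A=\kappa f,\qquad Av_s=v_s,\qquad\kappa=a/\ell,\qquad a\kappa=(\sigma'/\sigma)^2 .\tag{20}$$
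If $v_s=\infty$, we also have $Av_r=v_r$.

Consider the increasing affine maps that fix $v_s$, multiply $f$ by a positive constant, and also fix $v_r$ when $v_s=\infty$. A finite mean interspike interval implies $f\not\equiv0$. These maps therefore form a closed subgroup of the affine group, and each determines its multiplier $\kappa$.

As $\sigma'$ varies, Eq. (20) gives uncountably many such maps. The subgroup is thus not discrete, and it contains a one-parameter group. That group consists either of all translations or of all dilations about a point $v_0$.

Translations require $v_s=\infty$, $v_r=-\infty$ and $f=ce^{kv}$. Then $1/f$ cannot be integrable at both ends, so this case is impossible.

For dilations, the multiplier is a continuous character $a^\alpha$, so $f=c_\pm|v-v_0|^\alpha$. There are three cases.

- If $v_s=\infty$, blow-up requires $\alpha>1$ and $c_+>0$. A finite mean interval requires $c_->0$, by Eq. (6). The reset is fixed by the dilations, so it is $v_0$ or $-\infty$.
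- If $v_s$ is finite and $v_r=-\infty$, then $v_0=v_s$. The condition at $-\infty$ requires $\alpha>1$ and $c_->0$.
- If both are finite, then $v_0=v_s$ and $c_->0$, and continuity gives $\alpha\ge0$. For $\sigma'\ne\sigma$, Eq. (20) shows that $A$ is not the identity, so $Av_r\ne v_r$. Lemma 9 gives $f(v_*)=f(v_s)$ at some $v_*<v_s$, which forces $\alpha=0$.

In every case Eq. (20) gives
$$a^{1+\alpha}=(\sigma'/\sigma)^2,\qquad\ell=a^{1-\alpha}.$$
This proves uniqueness of the time factor and gives the stated time scales.

**Sufficiency.** Use these values of $a$ and $\ell$. In case (ii), dilation about $v_0$ makes the neuron in Eq. (19) identical to the original. This gives full gain control and $\bar R_{\sigma'}=\bar R_\sigma/\ell$.

In case (i), only the reset gap changes. It remains to show that the ensemble of a perfect integrator with drift $c$ does not depend on the gap.

By the strong Markov property, the last $k$ cycles before a typical spike concatenate to a path of $ct+\sigma W_t$ stopped on first reaching $k\rho$. For any $x\le k\rho$, the part after first reaching $k\rho-x$ is a first-passage path to level $x$. Its law does not involve $\rho$, and its duration tends to infinity in probability as $x\to\infty$. Hence the ensemble does not depend on $\rho$. The rate is $c/\rho$ at every contrast. ∎

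### Proof of Theorem 4

Let $x_0$ be the equilibrium. Let $E_*$ be the infimum of $\int I^2dt$ over piecewise continuous inputs of finite duration that drive $x_0$ to a voltage above $v_s$.

This infimum is finite: prescribe a voltage ramp, solve for $w$, and read off $I$. It is also positive. Linear stability provides a positive definite quadratic form $q(x-x_0)$ satisfying, near $x_0$,
$$\dot q\le-c|x-x_0|^2+C|x-x_0||I|\le CI^2 .$$
Inputs of small energy therefore keep the state near $x_0$.

Any input of energy below $E_*$ keeps the voltage strictly below $v_s$. Otherwise, from the first time at which $V=v_s$, a short bounded pulse would exceed $v_s$ at arbitrarily small additional cost.

Suppose full gain control holds between $\sigma<\sigma'$ with time factor $\ell$. Write $\xi^\ell(t)=\sqrt\ell\,\xi(t/\ell)$. Lemma 8, applied after rescaling time, gives
$$K_{\sigma'}(\xi^\ell)=\ell\,K_\sigma(\xi)\tag{21}$$
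on a dense set of paths, with corresponding counting intervals. Here the state includes whether $V$ has fallen to $v_r$ since the last spike.

The map $\xi\mapsto\xi^\ell$ preserves $\int\dot\xi^2dt$. We can therefore choose a probe $\xi_0$ such that the integrated input $\sigma'\xi_0^\ell$ drives $x_0$ above $v_s$, while
$$\sigma^2\int\dot\xi_0^2\,dt<E_* .$$
Thus $\sigma\xi_0$ keeps the voltage strictly below $v_s$. Both conclusions persist for initial states in a small open neighborhood $O$ of $x_0$ and for uniformly nearby integrated inputs. Choose $O$ inside $\{V<v_r\}$.

Precede the probe by zero input of duration $S$, and count spikes only during the probe. Approximate this path by paths satisfying Eq. (21). Fatou's lemma and Eq. (18) give
$$\frac{\pi_{\sigma'}\{x:x(\ell S)\in O\}}{\bar R_{\sigma'}}\le\frac{C\ell\;\pi_\sigma\{x:x(S)\notin O\}}{\bar R_\sigma},$$
where $x(\cdot)$ is the unforced trajectory and $C$ does not depend on $S$. As $S\to\infty$, the left side tends to $1/\bar R_{\sigma'}>0$ and the right side tends to zero. This is a contradiction. ∎

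### Proof of Proposition 5

In the variable $X=(v_s-V)/\sigma$, an interspike cycle solves
$$dX=-\tau^{-1}X\,dt-dW,$$
starting at $\rho/\sigma$ and ending at zero. If $\sigma\le\sigma_*$, it first passes through $x_*=\rho/\sigma_*$. By the strong Markov property, the remainder is a copy of a cycle at contrast $\sigma_*$.

All these ensembles can therefore be coupled to agree for lags up to the duration $D_*$ of that cycle. Their total variation distance on $[0,S]$ is at most $\mathbb P(D_*\le S)$.

The process $e^{t/\tau}X_t$ is a Brownian motion run with the clock $\tau(e^{2t/\tau}-1)/2$. Hence, with $\zeta$ a standard Gaussian variable,
$$D_*\overset{d}{=}\frac\tau2\log\Big(1+\frac{2x_*^2}{\tau\zeta^2}\Big).$$
This gives the first bound. Since $x_*^2\ge\tau$, it also gives
$$\frac{2}{\tau\bar R_{\sigma_*}}\le\log\frac{x_*^2}{\tau}+\mathbb E\log\big(1+2\zeta^{-2}\big).$$
The last expectation is finite. The second bound follows from $\operatorname{erfc}(y)\le e^{-y^2}$ for $y\ge0$. ∎
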